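# Nearly Minimax-Optimal Bandits with Gaussian Side Observations and Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits in which every change of arm costs one unit, and every play returns Gaussian observations of the arms, with noise levels given by an arbitrary known matrix. Directed feedback graphs are the special case of zero and infinite noise. Even for these, it was open which instances have regret of order $\sqrt T$. We determine the minimax regret for every matrix and every horizon, up to factors polylogarithmic in the number of arms and the horizon. The rate is the smaller of two terms. One comes from a linear program over inverse-variance-weighted samples, in which the switching cost appears as extra noise. The other depends only on pairs of arms. In particular, a feedback graph has regret $\Theta(\sqrt T)$ exactly when, among any two arms, one observes both.

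## 1 Introduction

In online learning with switching costs, a player repeatedly chooses one of $K$ arms, suffers its loss, and pays a fee whenever she changes her choice. The effect of the fee depends on the feedback. Under *full feedback*, lazy algorithms keep the regret over $T$ rounds at $O(\sqrt{T\log K})$ [KV05, GVW10]. Under *bandit feedback*, the regret rises to $\tilde\Theta(K^{1/3}T^{2/3})$ [ADT12, DDKP14]. The adversary can let all losses drift together, so that two arms can be compared only by switching between them.

Many applications lie between these cases. A seller who posts a reserve price in a second-price auction sees the bids above it. She learns what every higher reserve would have earned, but not every lower one, and she may not want to change her price often. A directional sensor measures one target accurately and nearby targets coarsely, and turning it is expensive.

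The usual model for such feedback is a directed *feedback graph*, where playing a vertex reveals the losses of its out-neighbors [MS11]. Without switching costs, all graphs have been classified [ACDK15]. With switching costs, the general algorithms have regret of order $T^{2/3}$, which is unavoidable for incomplete undirected graphs [RF19, AMM19]. Directed graphs are different. Cesari and Colomboni [CC26] showed that two-action apple tasting, where one arm reveals everything and the other nothing, has regret $\Theta(\sqrt T)$. To the best of our knowledge, the classification has remained open. A small undecided case is the directed triangle with self-loops.

A finer model, due to Wu, György and Szepesvári [WGS15], assigns a noise level $\sigma_{a,i}\in[0,\infty]$ to each ordered pair of arms. For stochastic rewards and free switching, Atsidakou et al. [APC+22] analyze it with two tools. They weight each sample by its inverse variance, and they use a linear program (LP) to find the cheapest way of collecting enough weight for every arm. We adapt these tools to adversarial losses with switching costs, and we identify the one situation in which the resulting rate can be beaten.

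### 1.1 Our Contributions

We prove that, for every matrix and horizon, the minimax regret is within polylogarithmic factors of

$$
\Phi=\min\Big\{\,T,\ \ \sqrt{(1+s^2)\,T},\ \ \min_{\tau\in[T]}\Big(\frac T\tau+\tau^2\gamma(\tau)\Big)\Big\}. \tag{1}
$$

Here $\gamma(\tau)$ is the worst-case value of a covering LP (Definition 4.1). The parameter $s$ is the smallest noise level at which any two arms can be compared by playing one of the two (Definition 4.3).

**A weighted estimator for changing losses.** A long stay at one arm averages out the observation noise, but it does not reveal the losses at other times. In Section 3 we modify the weights of [APC+22] to account for this.

**Minimax regret lower bound.** In Section 4 we show that a switching cost acts on the LP of [APC+22] by replacing each variance $\sigma_{a,i}^2$ with $\sigma_{a,i}^2+1/\Delta_a$, where $\Delta_a$ is the gap of the arm played. Every policy must either pay for this LP or pay $\sqrt{(1+s^2)T}$.

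**Matching algorithms.** In Section 5 we attain both terms. The $\sqrt T$ term needs a new argument. Playing in long epochs makes the variance of the loss estimates quadratic in the epoch length, which ordinarily leads to $T^{2/3}$ regret. We make this variance depend only on *differences* of losses. We then show that one randomly timed probe per epoch earns a profit that is quadratic in the same differences, and the two terms cancel. As a result, every tournament with self-loops has regret $O(\sqrt{T\log K}\,\log T)$, and the classification of feedback graphs follows.

Proofs omitted from the main text are given in full in the Appendix.

### 1.2 Related Work

The $T^{2/3}$ barrier was found in [CDS13] and established for bounded losses in [DDKP14]. Our lower bound uses the multi-scale random walk of the latter paper. Batching to limit switches is due to [ADT12].

For undirected graphs with self-loops, Rangi and Franceschetti [RF19] obtain regret $\tilde O(\alpha^{1/3}T^{2/3})$, where $\alpha$ is the independence number. Arora, Marinov and Mohri [AMM19] replace $\alpha$ by the domination number and prove lower bounds of order $T^{2/3}$. These papers and [CC26] are the closest to ours. For undirected graphs with self-loops we regard our rate as essentially known. Our contribution concerns directed graphs and general noise levels.

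Without switching costs, the covering LP for stochastic graph feedback is due to [BES14], and finite-time versions appear in [WGS15, MMZ22]. For adversarial losses, [CHLZ21] use LP duality to prove lower bounds, and [KC23] describe the regret at every horizon. Our rounding of a dual solution follows the random sparsification of [ACDK15]. Kocák, Neu and Valko [KNV16] study adversarial noisy side observations and weight their estimates by the quality of each observation, in the same form as our estimator (2). Choosing the exploration distribution by a convex program is an idea of [LS20].

## 2 Problem Definition

**Model.** The player knows the number of arms $K\ge2$, the horizon $T\ge2$, and a matrix $\Sigma=(\sigma_{a,i})\in[0,\infty]^{K\times K}$. An oblivious adversary fixes losses $\ell_{i,t}\in[0,1]$ in advance. In round $t$ the player chooses an arm $i_t$, possibly at random. For each $i$ with $\sigma_{i_t,i}<\infty$, she then observes an independent sample $X_{i,t}\sim\mathcal N(\ell_{i,t},\sigma_{i_t,i}^2)$. There is no other feedback. We take policies to be defined for all real observations.

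Let $\mathrm{Sw}=\sum_{t=2}^T\mathbb I(i_t\ne i_{t-1})$. The *worst-case regret* of a policy is

$$
\sup_{\ell}\ \max_{k\in[K]}\ \mathbb E\Big[\sum_{t=1}^T(\ell_{i_t,t}-\ell_{k,t})+\mathrm{Sw}\Big],
$$

and $R_T(\Sigma)$ is its infimum over policies. Playing a fixed arm shows that $R_T(\Sigma)\le T$.

A feedback graph corresponds to $\sigma_{a,i}=0$ if $a$ observes $i$, and $\sigma_{a,i}=\infty$ otherwise. Self-loops are not assumed.

**Technical notation.** We write $\lambda=\log(KT)>1$ and use the convention $1/\infty=0$. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides powers of $\lambda$. For a vector $y\ge0$, we write $y(S)=\sum_{i\in S}y_i$ and $|y|=y([K])$.

Our algorithms play $\lfloor T/\tau\rfloor$ *epochs* of $\tau$ rounds. They keep their last arm in the leftover rounds, which costs at most $\tau$. We denote by $L_n\in[0,\tau]^K$ the vector of total losses in epoch $n$, and by $\mathbb E_n$ the expectation given the earlier epochs. We drop the index $n$ when the epoch is fixed. Finally, we define

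$$
w_{a,i}=\frac1{1+\sigma_{a,i}^2/\tau},\qquad u_{a,i}=\frac1{1+\sigma_{a,i}^2}\le w_{a,i},
$$

and we write $w_a,u_a$ for the corresponding rows.

## 3 Weighted Estimator and Variance Bounds

Fix an epoch. A *visit* $(a,h)$, where $h$ divides $\tau$, splits the epoch into $\tau/h$ windows of $h$ consecutive rounds and plays arm $a$ on a uniformly random window. Let $\bar X_i$ be the average observation of arm $i$ over that window. Its second moment is at most $1+\sigma_{a,i}^2/h$. The term $1$ does not shrink with $h$, because the losses may drift.

Suppose that the visit is drawn at random. Following [APC+22], we give it the inverse of this bound as its weight, and we normalize by the expected *weighted number of samples*:

$$
\omega_i=\frac1{1+\sigma_{a,i}^2/h},\qquad \zeta_i=\mathbb E_n[\omega_i],\qquad g_i=\frac{\tau\,\omega_i\bar X_i}{\zeta_i}. \tag{2}
$$

We set $g_i=0$ when $\omega_i=0$. A visit of length $\tau$ has weight $w_{a,i}$, and a visit of one round has weight $u_{a,i}$.

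**Lemma 3.1.** *Suppose that $\zeta_i>0$. Then $\mathbb E_n g_i=L_i$ and $\mathbb E_n g_i^2\le\tau^2/\zeta_i$. Given the visit and its window, $g_i$ is Gaussian with second moment at most $\tau^2/\zeta_i^2$.*

*Proof.* Given a visit with $\omega_i>0$, the window is uniform, so $\tau\bar X_i$ has mean $L_i$. Given also the window, $g_i$ is Gaussian with second moment at most $\tau^2\omega_i/\zeta_i^2$. The claims follow from $\mathbb E_n\omega_i=\zeta_i$ and $\omega_i\le1$. ∎

Both of our algorithms feed their estimates to exponential weights:

$$
p_{n,i}\propto\exp\Big(-\eta\sum_{n'<n}g_{n',i}\Big). \tag{3}
$$

We use the following form of the standard guarantee, in which constants count as degenerate Gaussians.

**Lemma 3.2.** *Suppose that the following hold in every epoch.*

- *The vector $\mathbb E_n g_n-L_n$ is a multiple of the all-ones vector.*
- *Given the past and the random choices made at the start of the epoch, each $g_{n,i}$ is Gaussian with second moment at most $1/(2\eta^2)$.*

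*Then, for every arm $k$,*

$$
\mathbb E\sum_n\big(\langle p_n,L_n\rangle-L_{n,k}\big)\le\frac{\log K}\eta+4\eta\,\mathbb E\sum_n\sum_i p_{n,i}(1-p_{n,i})\,g_{n,i}^2 .
$$

**Remark.** The factor $1-p_{n,i}$ is needed because an arm may hold nearly all the weight without observing itself.

## 4 Minimax Regret: Lower Bound

Consider an instance with a best arm $b$ and a set $S$ of competitors with gap $1/\tau$, where all other arms have a constant gap. For a constant cost, switches included, the player can visit an arm of $S\cup\{b\}$ for $\tau$ rounds or any other arm for one round. This suggests the following LP.

**Definition 4.1.** For a nonempty set $S\subset[K]$ and an arm $b\notin S$, let $h_a=\tau$ if $a\in S\cup\{b\}$, and $h_a=1$ otherwise. We define

$$
\gamma(\tau)=\max_{S,b}\ \min_{x\ge0}\Big\{\sum_a x_a\ :\ \sum_a\frac{x_a}{1+\sigma_{a,i}^2/h_a}\ge1\ \ \forall i\in S\Big\}, \tag{4}
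$$

where an infeasible program has value $\infty$.

To compare this with [APC+22], put $\Delta_a=1/h_a$ and $c_a=\tau^2h_ax_a$. The inner program, multiplied by $\tau^2$, becomes

$$
\min_{c\ge0}\ \sum_a c_a\Delta_a\qquad\text{subject to}\qquad\sum_a\frac{c_a}{\sigma_{a,i}^2+1/\Delta_a}\ge\frac1{\Delta_i^2}\quad\forall i\in S .
$$

This has the form of their LP, with $1/\Delta_a$ added to every variance in row $a$.

We call a vector $y\ge0$ a *packing* if there is an arm $b$ with $y_b=0$ such that

$$
\langle w_a,y\rangle\le1\ \ \text{for all }a\in\operatorname{supp}(y)\cup\{b\},\qquad \langle u_a,y\rangle\le1\ \ \text{for all }a\in[K].
$$

**Fact 4.2.**

*(a) We have $\gamma(\tau)\ge1$, and $\tau\gamma(\tau)$ is nondecreasing in $\tau$.*

*(b) The value $\gamma(\tau)$ is the supremum of $|y|$ over all packings $y$.*

*(c) There is a distribution $q^\circ$ with $\sum_a q^\circ_a u_{a,i}\ge1/(2\tau\gamma(\tau))$ for every arm $i$.*

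The LP estimates each loss separately. A player can sometimes do better by observing two losses in the same round, since a common drift cancels in their difference.

**Definition 4.3.** The *pairwise noise* $s\in[0,\infty]$ is given by

$$
s^2=\max_{i\ne j}\ \min\big\{\sigma_{i,i}^2+\sigma_{i,j}^2,\ \ \sigma_{j,j}^2+\sigma_{j,i}^2\big\}.
$$

We write $v=1+s^2$.

Our lower bound says that every policy must pay for one of these two ways of learning.

**Theorem 4.4.** *Suppose that a policy has worst-case regret $R<T/128$, and let $\tau=\lceil T/(16R)\rceil$. Then $\tau\in[T]$, and at least one of the following holds:*

$$
\sqrt{vT}=O(\lambda R),\qquad\qquad \tau^2\gamma(\tau)=O(\lambda^3R).
$$

To prove the theorem, we fix such a policy and set

$$
\epsilon=\frac{16R}T<\frac18,\qquad d=\lfloor\log_2T\rfloor+1,\qquad \beta^{-2}=32(d+1)\log(24KT^2)=O(\lambda^2).
$$

Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Let all variables $\xi_t$ and $\xi_{i,t}$ be independent $\mathcal N(0,\beta^2)$. The walk of [DDKP14] is defined by $Z_0=0$ and $Z_t=Z_{\rho(t)}+\xi_t$. Given a set $C$ of arms and an arm $b\in C$, we consider the losses

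$$
\ell_{i,t}=\mu_i+Z_t+\xi_{i,t}\quad(i\in C),\qquad\qquad \ell_{i,t}=1\quad(i\notin C). \tag{5}
$$

In the *null environment*, $\mu_b=\frac12-\epsilon$ and all other means equal $\frac12$. For $k\in C\setminus\{b\}$, *environment $k$* lowers $\mu_k$ to $\frac12-2\epsilon$. The losses (5) leave $[0,1]$ with small probability, and the proof accounts for this.

Let $N_a$ be the expected number of plays of arm $a$ in the null environment. For $H\subseteq C$, put $\chi_0=0$ and $\chi_t=\mathbb I(i_t\in H)$. Let $m_H$ be the expected number of rounds with $\chi_t\ne\chi_{t-1}$ in the null environment.

**Proposition 4.5.** *We have $R\ge\frac12$. In the null environment, $\sum_{a\notin C}N_a\le8R$ and $\mathbb E\,\mathrm{Sw}\le2R$. Moreover, for every $k\in C\setminus\{b\}$ and every $H\subseteq C$,*

$$
\frac1{4\epsilon^2}\le\sum_{a\notin H}\frac{N_a}{\beta^2+\sigma_{a,k}^2}+\sum_{a\in H}\ \sum_{i\in C\setminus\{k\}}\frac{N_a}{\beta^2+\sigma_{a,i}^2}+\frac{d\,m_H}{\beta^2}. \tag{6}
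$$

For $H=\emptyset$, inequality (6) is the weighted-sample constraint of [APC+22]. A nonempty $H$ attributes the change in arm $k$ to the drift whenever the player is in $H$. She can then detect the change only by observing other arms of $C$, or by entering and leaving $H$.

We sum (6) over $k$, with weights taken from a packing. For this, the packing must first be thinned out, so that no arm of $C$ observes another one accurately.

**Lemma 4.6.** *Let $y$ be a packing with $|y|\ge2^{11}$. There are a set $U$, an arm $b\notin U$ and weights $z\ge0$ on $U$ such that $|z|\ge|y|/512$ and $\langle u_a,z\rangle\le\log(8K)$ for all $a$. Moreover, with $C=U\cup\{b\}$, one of the following holds.*

*(A) For every $a\in C$, we have $\sum_{i\in U}z_i/\sigma_{a,i}^2\le2/\tau$.*

*(B) All the weights equal $1$, and for every $a\in C$ we have $\sum_{i\in C\setminus\{a\}}1/\sigma_{a,i}^2\le1/\tau$.*

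Theorem 4.4 follows by applying Proposition 4.5 to the pair of arms that attains $s$, and then to the set given by Lemma 4.6.

## 5 Algorithms and Regret Analysis

We now give one algorithm for each of the two nontrivial terms in (1).

### 5.1 Description of the Algorithms and Main Results

**LP-guided exploration.** Algorithm 1 makes one visit per epoch. It makes either a long visit to an arm drawn from the current weights $p$, or a one-round visit to an arm drawn from an exploration distribution. With $q^\circ$ as in Fact 4.2(c), define for each distribution $q$

$$
\zeta_i(q)=\frac12\sum_a p_aw_{a,i}+\frac14\sum_a(q_a+q_a^\circ)u_{a,i},\qquad F(q)=\sum_i\frac{p_i(1-p_i)}{\zeta_i(q)} .
$$

> **Algorithm 1: Weighted visits**
>
> **Input:** $\tau\in[T]$ with $\gamma=\gamma(\tau)<\infty$.
>
> Set $J=\lceil\log_2(16\tau\gamma)\rceil$ and $\eta=1/(256J^2\tau^2\gamma)$. In each epoch:
>
> 1. Compute $p$ from (3), and let $q$ be a distribution that minimizes $F$.
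> 2. Choose one of the following cases, with probability $\frac12$ each.
>    - *Case A.* Draw $a\sim p$ and make the visit $(a,\tau)$.
>    - *Case B.* Draw $a\sim(q+q^\circ)/2$ and make the visit $(a,1)$. In all other rounds, play a single arm drawn independently from $p$.
> 3. Compute $g$ from (2). Its normalizer $\zeta_i$ equals $\zeta_i(q)$.

**Pairwise comparison.** Now suppose that $s<\infty$. We write $a\to i$ if $a=i$ or $\sigma_{a,a}^2+\sigma_{a,i}^2\le s^2$. Any two arms are related in at least one direction. For a distribution $q$, let $o_i(q)=\sum_{a:\,a\to i}q_a$. As is well known for tournaments [FR92], some distribution $\bar q$ has $o_i(\bar q)\ge\frac12$ for all $i$. We recall the argument in Appendix C.2.

Let $M=\min\{K,\lfloor\log_2T\rfloor+1\}$, and let $\tau\le T$ be a power of two. Given the weights $p$, we partition the arms into *layers* $P_1,\dots,P_M$. Layer $m$ has a distribution of observers $q_m$ and a window length $h_m$. Start from $V_1=[K]$, and for $m=1,\dots,M$ proceed as follows.

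- If $p(V_m)\ge2/\tau$, let $q_m$ be $p$ conditioned on $V_m$. Let $h_m\ge2$ be the largest power of two not exceeding $\tau p(V_m)$. Set $P_m=\{i\in V_m:o_i(q_m)\ge\frac14\}$.
- Otherwise, set $q_m=\bar q$, $h_m=1$ and $P_m=V_m$, which may be empty.

In both cases, set $V_{m+1}=V_m\setminus P_m$. Arms of small weight are thus examined on short windows.

> **Algorithm 2: Compare or follow**
>
> **Input:** $\Sigma$ with $s<\infty$, and a horizon $T\ge M^2\log K$.
>
> Let $\tau$ be the largest power of two not exceeding $\sqrt{T/(M^2\log K)}$. Set $\kappa=1+s\sqrt{2\log T}$ and $\eta=1/(2^{14}M^2\tau\kappa)$. In each epoch:
>
> 1. Compute $p$ from (3), and compute the layers. Draw $m\in[M]$ uniformly, and put $q=q_m$, $h=h_m$ and $f=h/\tau$.
> 2. Independently draw $a\sim q$, $j\sim p$, and a uniform window $I$ among the $\tau/h$ windows of length $h$.
> 3. Outside $I$, play a single arm drawn independently from $p'$. Here $p'=p$ if $h=1$, and $(1-f)p'=p-f(q+p)/2$ otherwise. Skip this step if $f=1$.
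> 4. Inside $I$, use one of the following cases, drawn at the start of the epoch.
>    - *Case A (probability $\frac14$).* Play $a$.
>    - *Case B (probability $\frac14$).* Play $j$.
>    - *Case C (probability $\frac12$).* Draw $r\in I$ uniformly. Before round $r$, play $a$ or $j$ according to one fair coin. In round $r$, play $a$ if $a\to j$, and play $j$ otherwise. Let $\hat x$ be $X_{a,r}-X_{j,r}$, clipped to $[-\kappa,\kappa]$. For the rest of $I$, stay at $j$ with probability $\frac12+\frac{\hat x}{2\kappa}$, and at $a$ otherwise.
> 5. Write $Y_i=\sum_{t\in I}X_{i,t}$. For each $i\in P_m$ with $a\to i$, set
> $$g_i=\frac{4M}{f\,o_i(q)}\,G_i,\qquad G_i=\begin{cases}Y_i-Y_j&\text{in Case A, if }a\to j,\\ Y_i-Y_a&\text{in Case A, if }a\not\to j,\\ Y_a-Y_j&\text{in Case B, if }a\not\to j,\\ 0&\text{otherwise.}\end{cases}$$
> Set all other coordinates of $g$ to zero.

A difference between an arm and itself is taken to be zero and requires no observation. If $T<M^2\log K$, Algorithm 2 plays a fixed arm.

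**Main Results.** The two algorithms have the following guarantees.

**Theorem 5.1.** *The worst-case regret of Algorithm 1 is at most*

$$
\frac{5T}\tau+257\,J^2\,\tau^2\gamma(\tau)\log K .
$$

**Theorem 5.2.** *The worst-case regret of Algorithm 2 is*

$$
O\Big(\big(1+s\sqrt{\log T}\big)\,\min\{K,\log T\}\,\sqrt{T\log K}\Big).
$$

Together with Theorem 4.4, these bounds determine the minimax regret.

**Theorem 5.3.** *There are universal constants $c_1,c_2>0$ such that, for all $K,T\ge2$ and every $\Sigma\in[0,\infty]^{K\times K}$, the quantity $\Phi$ in (1) satisfies*

$$
\frac{c_1\,\Phi}{\log^{3/2}(KT)}\le R_T(\Sigma)\le c_2\,\Phi\,\log^2(KT).
$$

For a feedback graph, let $\gamma^*$ be the least value of $|x|$ over all $x\ge0$ such that $\sum_{a\text{ observes }i}x_a\ge1$ for every arm $i$.

**Corollary 5.4.** *Every directed feedback graph falls into exactly one of three classes.*

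*(a) Among any two distinct arms, one observes both. Then the minimax regret is $\Omega(\sqrt T)$ and $O(\min\{K,\log T\}\sqrt{T\log K})$. In particular, it is $\Theta(\sqrt T)$ for a fixed graph.*

*(b) Condition (a) fails, but every arm is observed by some arm. Then the minimax regret is $\tilde\Theta(\min\{T,(\gamma^*)^{1/3}T^{2/3}\})$.*

*(c) Some arm is never observed. Then the minimax regret is $\Theta(T)$.*

The directed triangle with self-loops and the reserve-price example belong to class (a). The complete graph without self-loops belongs to class (b).

### 5.2 Outline of the Regret Analysis

**Variance of the weighted visits.** By Lemmas 3.1 and 3.2, the analysis of Algorithm 1 reduces to a bound on $F$. The optimality conditions for $q$ turn a large value of $F$ into a large packing, which gives the following.

**Lemma 5.5.** *In every epoch of Algorithm 1, $F(q)\le64J^2\gamma$.*

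**Variance of the comparisons.** For Algorithm 2, we first check that the layers are well defined. Here $f_m=h_m/\tau$.

**Lemma 5.6.** *The layers partition $[K]$, and $o_i(q_m)\ge\frac14$ for all $i\in P_m$. If $h_m=1$, then $p(P_m)\le2f_m$. If $h_m>1$, then $f_mq_m\le p$ coordinatewise, and $p_i\le2f_mq_{m,i}$ for all $i\in P_m$. In particular, $p'$ is a distribution whenever it is used.*

Let $D_{i,j}=\sum_{t\in I}(\ell_{i,t}-\ell_{j,t})$, and define

$$
Q=\mathbb E_n\big[D_{a,j}^2/h\big].
$$

**Lemma 5.7.** *In every epoch of Algorithm 2, the hypotheses of Lemma 3.2 hold, and*

$$
\sum_ip_i\,\mathbb E_ng_i^2\le512M^2\tau\,(Q+v).
$$

The quantity $Q$ can be of order $\tau$. On its own, this bound would therefore lead to regret of order $T^{2/3}$.

**Profit from following.** A large $Q$ means that one of the arms $a,j$ tends to be better than the other throughout the window. Case C bets on this. The probe occurs at a uniformly random time, so the expected gain is proportional to $\sum_{r<t}x_rx_t$, where $x_t=\ell_{a,t}-\ell_{j,t}$. The elementary identity $2\sum_{r<t}x_rx_t=D_{a,j}^2-\sum_tx_t^2$ then gives the following.

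**Lemma 5.8.** *Given the past, the expected loss plus switching cost of Algorithm 2 in an epoch is at most*

$$
\langle p,L\rangle+6-\frac Q{8\kappa}.
$$

With our choice of $\eta$, the two terms that contain $Q$ cancel, and Theorem 5.2 follows.

## Conclusion and Further Directions

We have determined, up to polylogarithmic factors, the minimax regret with switching costs for every Gaussian side-observation matrix. The LP of [APC+22], with its variances inflated by the cost of switching, gives the rate unless every pair of arms can be compared accurately by playing one of the two.

Several questions remain. Our logarithmic factors are probably not tight. Algorithm 1 is tuned with $\gamma(\tau)$, a maximum over subsets that we do not claim to compute efficiently. It would also be interesting to know whether the cancellation behind Algorithm 2 leads to a classification of finite partial monitoring games with switching costs.

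## A Weighted Estimator and Variance Bounds: Omitted Proofs

### A.1 Proof of Lemma 3.2

Let $\phi(z)=e^{-z}-1+z$. This function is convex and vanishes at $0$. Fix an epoch and put $\bar g=\langle p,g\rangle$. Using $\log x\le x-1$ and then convexity twice, we get

$$
\begin{aligned}
\eta\bar g+\log\sum_ip_ie^{-\eta g_i}
&\le\sum_ip_i\,\phi\big(\eta(g_i-\bar g)\big)\le\sum_{i\ne j}p_ip_j\,\phi\big(\eta(g_i-g_j)\big)\\
&\le\sum_{i\ne j}p_ip_j\,\frac{\phi(2\eta g_i)+\phi(-2\eta g_j)}2=\sum_ip_i(1-p_i)\big(\cosh(2\eta g_i)-1\big).
\end{aligned}
$$

Summed over the epochs, the logarithms telescope to at least $-\log K-\eta\sum_ng_{n,k}$.

If $g\sim\mathcal N(\mu,\nu)$ and $2\eta^2(\mu^2+\nu)\le1$, then

$$
\mathbb E\cosh(2\eta g)=\cosh(2\eta\mu)\,e^{2\eta^2\nu}\le e^{2\eta^2(\mu^2+\nu)}\le1+4\eta^2\,\mathbb Eg^2 .
$$

We apply this conditionally to each $g_{n,i}$. By the first hypothesis, $\mathbb E_n[\bar g-g_k]=\langle p,L\rangle-L_k$. Taking expectations and dividing by $\eta$ proves the lemma. ∎

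## B Minimax Regret Lower Bound: Omitted Proofs

### B.1 Proof of Fact 4.2

(a) The coefficients in (4) are at most $1$, so $\gamma(\tau)\ge1$. For $\tau'\le\tau$, each coefficient at $\tau'$ is at least $\tau'/\tau$ times the coefficient at $\tau$. Hence $\gamma(\tau')\le(\tau/\tau')\gamma(\tau)$.

(b) The dual of the inner program maximizes $|y|$ over $y\ge0$ supported on $S$. Its constraints are $\langle w_a,y\rangle\le1$ for $a\in S\cup\{b\}$, and $\langle u_a,y\rangle\le1$ for the other arms. The dual is feasible, so its value equals the primal value, even when that value is infinite. Since $u\le w$, every dual solution is a packing. Conversely, a nonzero packing is a dual solution for $S=\operatorname{supp}(y)$.

(c) The claim is trivial if $\gamma(\tau)=\infty$. Otherwise, $\gamma(1)\le\tau\gamma(\tau)<\infty$ by (a). Take optimal solutions at $\tau=1$ for $S=[K]\setminus\{1\}$ and for $S=[K]\setminus\{2\}$. Their sum $x$ has $|x|\le2\gamma(1)$ and $\sum_ax_au_{a,i}\ge1$ for all $i$. Set $q^\circ=x/|x|$. ∎

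### B.2 Proof of Proposition 4.5

Some arm is played in round one with probability at most $\frac12$. In that round, give it loss $0$ and give all other arms loss $1$. Let all later losses be $0$. This shows that $R\ge\frac12$.

**Properties of the walk.** The variable $Z_t$ has one increment for each nonzero binary digit of $t$. Its variance is therefore at most $d\beta^2$. The intervals $(\rho(t),t]$ have at most $d$ different lengths, and intervals of equal length are disjoint. Hence each round belongs to at most $d$ of them.

If $\chi_t\ne\chi_{\rho(t)}$, then $\chi$ changes value at some round of $(\rho(t),t]$. Consequently, in the null environment,

$$
\mathbb E\sum_t(\chi_t-\chi_{\rho(t)})^2\le d\,m_H. \tag{7}
$$

**Unbounded losses.** Fix any of the environments, and let $k^*\in C$ be the arm with the smallest mean. Define

$$
\mathrm{Cost}=\sum_{t:\,i_t\in C}(\mu_{i_t}-\mu_{k^*})+\frac14\,\big|\{t:i_t\notin C\}\big|+\mathrm{Sw},\qquad \Xi=\sum_{t:\,i_t\in C}(\xi_{i_t,t}-\xi_{k^*,t}).
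$$

We have $0\le\mathrm{Cost}\le2T$. The variable $\Xi$ is a sum of martingale differences, so $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2\le2T\beta^2$.

Let $\mathcal G$ be the event that $|Z_t+\xi_{i,t}|\le\frac14$ for all $i\in C$ and $t\in[T]$. By a union bound,

$$
\Pr[\mathcal G^c]\le2KT\exp\Big(-\frac1{32(d+1)\beta^2}\Big)=\frac1{12T}.
$$

Run the policy a second time, with the same randomness, on the losses clipped to $[0,1]$. The expected regret of this second run against $k^*$ is at most $R$. On $\mathcal G$, all losses in $C$ lie in $[0,\frac34]$. The two runs then coincide, and their regret is at least $\mathrm{Cost}+\Xi$. On $\mathcal G^c$, the regret of the second run is at least $-T$. By the Cauchy–Schwarz inequality,

$$
R\ge\mathbb E\,\mathrm{Cost}-3T\Pr[\mathcal G^c]-\sqrt{2T\beta^2\Pr[\mathcal G^c]}\ge\mathbb E\,\mathrm{Cost}-\frac12 .
$$

Thus $\mathbb E\,\mathrm{Cost}\le2R=\epsilon T/8$ in every environment. This gives the stated bounds on $\sum_{a\notin C}N_a$ and $\mathbb E\,\mathrm{Sw}$.

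**Lower bound on the divergence.** Let $\mathcal A$ be the event that $b$ is played more than $T/2$ times. In the null environment, $\mathrm{Cost}\ge\epsilon T/2$ on $\mathcal A^c$. In environment $k$, the same bound holds on $\mathcal A$. By Markov's inequality, $\mathcal A$ has probability at least $\frac34$ in the former and at most $\frac14$ in the latter. By Pinsker's inequality, the laws $\mathbb P_0$ and $\mathbb P_k$ of the player's history satisfy

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\ge\tfrac12 .
$$

**Upper bound on the divergence.** We append to the history a variable $\tilde Z_t$, which the policy does not see. In the null environment $\tilde Z_t=Z_t$, and in environment $k$ we set $\tilde Z_t=Z_t-2\epsilon\chi_t$. Appending variables cannot decrease the divergence. We apply the chain rule, revealing in each round first $i_t$, then $\tilde Z_t$, and then the observations.

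1. The conditional law of $i_t$ is the same in both environments.
2. The variable $\tilde Z_t$ is conditionally Gaussian with variance $\beta^2$. Its mean is $\tilde Z_{\rho(t)}$ in the null environment and $\tilde Z_{\rho(t)}-2\epsilon(\chi_t-\chi_{\rho(t)})$ in environment $k$. By (7), these steps contribute at most $2\epsilon^2d\,m_H/\beta^2$ in total.
3. For the observed arms $i\in C$, the variables $X_{i,t}-\tilde Z_t$ are conditionally independent Gaussians with variances $\beta^2+\sigma_{i_t,i}^2$. Their means in the two environments differ by $2\epsilon(\chi_t-\mathbb I(i=k))$. If $i_t\notin H$, only arm $k$ is shifted. If $i_t\in H$, exactly the arms of $C\setminus\{k\}$ are shifted. Each shifted arm contributes $2\epsilon^2/(\beta^2+\sigma_{i_t,i}^2)$.
4. Observations of arms outside $C$ contribute nothing.

The total is at most $2\epsilon^2$ times the right-hand side of (6). Since it is also at least $\frac12$, inequality (6) follows. ∎

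### B.3 Proof of Lemma 4.6

From the identity $\tau/\sigma_{a,i}^2=w_{a,i}/(1-w_{a,i})$, we obtain

$$
w_{a,i}\le\tfrac12\quad\Longrightarrow\quad 1/\sigma_{a,i}^2\le2w_{a,i}/\tau. \tag{8}
$$

Suppose first that $U=\{i:y_i\ge2\}$ satisfies $y(U)\ge|y|/2$. Let $z$ be the restriction of $y$ to $U$, and let $b$ be the arm in the definition of the packing. For $a\in U\cup\{b\}$ and $i\in U$, we have $w_{a,i}\le1/y_i\le\frac12$. Then (8) and $\langle w_a,y\rangle\le1$ give (A). Also $\langle u_a,z\rangle\le1$ for all $a$.

Otherwise, the set $S=\{i:0<y_i<2\}$ satisfies $y(S)\ge|y|/2$. Form a random set $C_0$ by including each $i\in S$ independently with probability $y_i/32$. Its expected size $\nu$ satisfies $\nu\ge|y|/64\ge32$. Call an arm $a\in S$ *crowded* if $\sum_{i\in C_0\setminus\{a\}}w_{a,i}>\frac12$. We bound the probabilities of three events.

1. By Chebyshev's inequality, $|C_0|\le\nu/2$ has probability at most $4/\nu\le\frac18$.
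2. By Markov's inequality, each $a\in S$ is crowded with probability at most $\frac1{16}$, independently of whether $a\in C_0$. So $C_0$ contains at most $\nu/16$ crowded arms in expectation. It contains $\nu/4$ or more with probability at most $\frac14$.
3. For each $a\in[K]$, the inequality $e^x\le1+(e-1)x$ on $[0,1]$ gives $\mathbb E\exp(\sum_{i\in C_0}u_{a,i})\le e^{(e-1)/32}\le2$. Hence the probability that some $a$ has $\sum_{i\in C_0}u_{a,i}>\log(8K)$ is at most $\frac14$.

Fix an outcome in which none of these events occurs, and let $C$ be the set of uncrowded arms of $C_0$. Then $|C|\ge\nu/4\ge8$. Pick any $b\in C$, let $U=C\setminus\{b\}$, and give each arm of $U$ weight $1$. We have $|U|\ge\nu/8\ge|y|/512$. Since no arm of $C$ is crowded, (8) gives (B). ∎

### B.4 Proof of Theorem 4.4

Since $R\ge\frac12$, we have $\tau\in[T]$. We also have $\tau\le2/\epsilon$ and $T/\tau\le16R$.

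**The hardest pair.** Let $C=\{b,k\}$ attain the maximum in Definition 4.3. Both arms $a\in C$ satisfy $\max\{\sigma_{a,b}^2,\sigma_{a,k}^2\}\ge s^2/2$. Take $H=\{a\in C:\sigma_{a,k}<\sigma_{a,b}\}$. For each $a\in C$, the coefficient of $N_a$ in (6) is then at most $1/(\beta^2+s^2/2)\le1/(\beta^2v)$. Moreover, $m_H\le2R+1\le4R$. Proposition 4.5 gives

$$
\frac1{4\epsilon^2}\le\frac1{\beta^2}\Big(\frac Tv+8R+4dR\Big)\le\frac1{\beta^2}\Big(\frac Tv+12dR\Big).
$$

If $T/v\ge12dR$, substituting $\epsilon=16R/T$ yields $vT\le2048R^2/\beta^2$. This is the first alternative of the theorem. Otherwise, $\epsilon^{-2}\le96dR/\beta^2$, and so

$$
\tau^2=O(\lambda^3R). \tag{9}
$$

**The LP.** Assume (9), and let $y$ be any packing. If $|y|<2^{11}$, then (9) gives $\tau^2|y|=O(\lambda^3R)$.

Otherwise, take $U$, $b$ and $z$ from Lemma 4.6, and apply Proposition 4.5 with $C=U\cup\{b\}$. For each $k\in U$, we use $H=\emptyset$ in case (A) and $H=\{k\}$ in case (B). We multiply (6) by $z_k$, sum over $k\in U$, and bound the terms on the right.

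- An arm $a\notin C$ has total coefficient at most $\langle u_a,z\rangle/\beta^2\le\log(8K)/\beta^2$, because $\beta^2+\sigma^2\ge\beta^2(1+\sigma^2)$.
- An arm $a\in C$ has total coefficient at most $2/\tau$. In case (A) this is immediate. In case (B), each of the two sums in (6) contributes at most $1/\tau$.
- The switching term vanishes in case (A). In case (B), each switch involves two arms, so $\sum_km_{\{k\}}\le2\,\mathbb E\,\mathrm{Sw}+1\le6R$.

Therefore

$$
\frac{|y|}{2048\,\epsilon^2}\le\frac{2T}\tau+\frac{8R\log(8K)+6dR}{\beta^2}=O(\lambda^3R),
$$

and again $\tau^2|y|=O(\lambda^3R)$. Taking the supremum over packings and using Fact 4.2(b) gives the second alternative. ∎

## C Algorithms and Regret Analysis: Omitted Proofs

### C.1 Proof of Theorem 5.1

By Fact 4.2(c), every $\zeta_i(q)$ lies in $[1/(8\tau\gamma),1]$. In particular, $F$ is smooth on the simplex and has a minimizer.

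*Proof of Lemma 5.5.* Write $c_i=p_i(1-p_i)>0$, and let $F$ and $\zeta_i$ denote the values at the minimizer $q$. Moving $q$ toward any arm $a$ cannot decrease $F$. Hence

$$
\sum_i\frac{c_iu_{a,i}}{\zeta_i^2}\le\sum_i\frac{c_i\sum_{a'}q_{a'}u_{a',i}}{\zeta_i^2}\le4F\qquad\text{for all }a. \tag{10}
$$

The $J$ sets $\{i:\theta/2<\zeta_i\le\theta\}$, for $\theta=1,\frac12,\dots,2^{1-J}$, cover all the arms. One of them, say $V$, contributes at least $F/J$ to $F$. For its value of $\theta$, we have $c(V)\ge\theta F/(2J)$. Since $c(V)\le1$, this also gives $\theta F\le2J$.

Let $y_i=c_i/\theta$ for $i\in V$, and $y_i=0$ elsewhere. By (10) and the inequality $\sum_ap_aw_{a,i}\le2\zeta_i$,

$$
|y|\ge\frac F{2J},\qquad \langle u_a,y\rangle\le4\theta F\le8J\ \ \text{for all }a,\qquad \sum_ap_a\langle w_a,y\rangle\le2\theta|y| .
$$

Let $B=\{a:\langle w_a,y\rangle>8\}$. By Markov's inequality, $p(B)\le\theta|y|/4$. As $y_i\le p_i/\theta$, it follows that $y(B)\le|y|/4$. In particular, the complement $B^c$ is nonempty.

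Suppose that $B^c$ were a single arm $i$. Then $y_i\le(1-p_i)/\theta=p(B)/\theta\le|y|/4$, which would give $|y|\le|y|/2$. So $B^c$ contains at least two arms. Let $b$ be one with the smallest value of $y$, so that $y(B^c\setminus\{b\})\ge3|y|/8$.

The restriction of $y/(8J)$ to $B^c\setminus\{b\}$ is a packing. By Fact 4.2(b),

$$
\gamma\ge\frac{3|y|}{64J}\ge\frac{3F}{128J^2}.
$$

This proves the lemma. ∎

By Lemma 3.1, the estimates of Algorithm 1 are unbiased and conditionally Gaussian, with second moment at most $(8\tau^2\gamma)^2\le1/(2\eta^2)$. Lemma 3.2 therefore applies. Its variance term is at most $4\eta\tau^2F\le1$ per epoch.

Each epoch has expected loss at most $\langle p,L\rangle+1$. It has at most three switches, counting the one at its start. Adding the leftover rounds, the regret is at most

$$
\frac{\log K}\eta+\frac{5T}\tau+\tau\le\frac{5T}\tau+257J^2\tau^2\gamma\log K .
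$$

This proves Theorem 5.1. ∎

### C.2 Proof of Theorem 5.2

Any two arms are related by $\to$ in at least one direction. Hence every $y\ge0$ satisfies

$$
\sum_{(a,i):\,a\to i}y_ay_i\ge\frac{|y|^2}2. \tag{11}
$$

In particular, for every distribution $y$, some arm $a$ has $\sum_{i:\,a\to i}y_i\ge\frac12$. The minimax theorem then gives the distribution $\bar q$.

*Proof of Lemma 5.6.* Suppose that $h_m>1$, and let $x=q_m(V_{m+1})$. Applying (11) to the restriction of $q_m$ to $V_{m+1}$ gives

$$
\frac{x^2}2\le\sum_{i\in V_{m+1}}q_{m,i}\,o_i(q_m)\le\frac x4 .
$$

So $x\le\frac12$. Thus $P_m$ is nonempty and $p(V_{m+1})\le p(V_m)/2$.

It follows that at most $\log_2\tau$ layers have $h_m>1$, and the first layer with $h_m=1$ takes all remaining arms. Moreover, every step removes an arm while any remain. Hence $M$ steps exhaust $[K]$.

The bound on $o_i(q_m)$ holds by construction. If $h_m=1$, then $p(P_m)<2/\tau=2f_m$. If $h_m>1$, then $f_m\le p(V_m)<2f_m$, and $p_i=p(V_m)q_{m,i}$ on $V_m$. These give the two remaining inequalities. Finally, $f_mq_m\le p$ implies that $p-f_m(q_m+p)/2$ is nonnegative, and its total mass is $1-f_m$. ∎

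*Proof of Lemma 5.7.* By the definition of $\to$, every difference used in step 5 is observed. Given the choices made at the start of the epoch, $G_i$ is Gaussian, with mean at most $h$ in absolute value and variance at most $2s^2h$. Since $o_i(q)\ge\frac14$, the conditional second moment of $g_i$ is at most

$$
(16M/f)^2(h^2+2s^2h)\le2(16M\tau\kappa)^2\le\frac1{2\eta^2}.
$$

Fix $m$ and an arm $i\in P_m$. Condition on this layer being drawn, and on $I$, $a$ and $j$, with $a\to i$. If $a\to j$, the mean of $G_i$ is $D_{i,j}/4$. Otherwise it is $(D_{i,a}+D_{a,j})/4$, which also equals $D_{i,j}/4$.

The layer is drawn with probability $1/M$. Given the layer, each window has probability $f$, and $a\to i$ has probability $o_i(q)$. Therefore

$$
\mathbb E_ng_i=\sum_I\sum_jp_j\,D_{i,j}=L_i-\langle p,L\rangle .
$$

This verifies both hypotheses of Lemma 3.2.

Under the same conditioning, the second moment of $G_i$ is at most

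$$
b_i=\tfrac14\big(D_{i,j}^2+D_{i,a}^2+D_{a,j}^2\big)+s^2h .
$$

Let $Q_m=\mathbb E_n[D_{a,j}^2\mid m]$. We claim that

$$
\sum_{i\in P_m}p_i\,\mathbb E_n[b_i\mid m]\le2f\,(Q_m+vh). \tag{12}
$$

If $h=1$, then $b_i\le v$ and $p(P_m)\le2f$, so (12) holds.

If $h>1$, Lemma 5.6 bounds the left side by $2f$ times the mean of $b_i$ for an independent draw $i\sim q$. Then $D_{i,j}^2$ and $D_{a,j}^2$ both have mean $Q_m$. For fixed $I$ and $j$, the variables $D_{i,j}$ and $D_{a,j}$ are independent and identically distributed, and their difference is $D_{i,a}$. So $D_{i,a}^2$ has mean at most $2Q_m$. This proves (12).

Multiplying (12) by $(16M/f)^2$ gives

$$
\sum_ip_i\,\mathbb E_n[g_i^2\mid m]\le512M^2\tau\,(Q_m/h+v).
$$

Averaging over $m$ completes the proof. ∎

*Proof of Lemma 5.8.* Consider a reference player who follows step 3 outside $I$, and who suffers $(\ell_{a,t}+\ell_{j,t})/2$ in each round of $I$. Given $m$, her distribution over arms in any fixed round is $(1-f)p'+f(q+p)/2$.

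If $h>1$, this distribution equals $p$. (When $f=1$, Lemma 5.6 forces $q=p$.) If $h=1$, it equals $p+(q-p)/(2\tau)$. In both cases her expected loss over the epoch is at most $\langle p,L\rangle+\frac12$.

Cases A and B have equal probability, so together they match the reference player. For Case C, fix $m$, $I$, $a$ and $j$, and put $x_t=\ell_{a,t}-\ell_{j,t}\in[-1,1]$. Before clipping, the probe in round $r$ is Gaussian with mean $x_r$ and variance at most $s^2$. Let $\tilde x_r=\mathbb E[\hat x\mid r]$. With $N$ a standard Gaussian,

$$
|\tilde x_r-x_r|\le s\,\mathbb E\big(|N|-\sqrt{2\log T}\big)_+\le s/T .
$$

Relative to the reference player, the expected excess loss is zero before round $r$ and at most $\frac12$ in round $r$. In each later round $t\in I$, it equals $-\tilde x_rx_t/(2\kappa)$. Averaging over $r$, the excess is at most

$$
\frac12-\frac1{2\kappa h}\sum_{\substack{r,t\in I\\ r<t}}\tilde x_rx_t
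\le\frac12-\frac{D_{a,j}^2-\sum_{t\in I}x_t^2}{4\kappa h}+\frac{sh}{4\kappa T}
\le1-\frac{D_{a,j}^2}{4\kappa h}.
$$

The last step uses $\kappa\ge\max\{1,s\}$ and $h\le T$. Case C has probability $\frac12$, so the expected loss of the epoch is at most $\langle p,L\rangle+1-Q/(8\kappa)$.

Finally, the epoch consists of at most five stretches on which the arm is constant. It therefore has at most five switches, counting the one at its start. ∎

We now combine Lemmas 3.2, 5.7 and 5.8, writing $Q^{(n)}$ for the value of $Q$ in epoch $n$. Since $4\eta\cdot512M^2\tau=1/(8\kappa)$, the regret of Algorithm 2 is at most

$$
\frac{\log K}\eta+\mathbb E\sum_n\Big(\frac{Q^{(n)}+v}{8\kappa}+6-\frac{Q^{(n)}}{8\kappa}\Big)+\tau
\le2^{14}M^2\tau\kappa\log K+\frac{7\kappa T}\tau+\tau ,
$$

where we used $v\le\kappa^2$. By the choice of $\tau$, this is $O(\kappa M\sqrt{T\log K})$. If $T<M^2\log K$, a fixed arm has regret at most $T\le M\sqrt{T\log K}$. This proves Theorem 5.2. ∎

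### C.3 Proof of Theorem 5.3

Let $\Psi=\min_{\tau\in[T]}(T/\tau+\tau^2\gamma(\tau))$ and $r=\lambda^{3/2}$. If $\tau\in[T]$ exceeds $r$, then $\tau'=\lceil\tau/r\rceil$ satisfies $\tau'\le\min\{\tau,2\tau/r\}$. By Fact 4.2(a),

$$
\frac T{\tau'}\le\frac{rT}\tau,\qquad\qquad \tau'^2\gamma(\tau')\le\frac{\tau'}\tau\,\tau^2\gamma(\tau)\le\frac2r\,\tau^2\gamma(\tau). \tag{13}
$$

**Upper bound.** We have $R_T(\Sigma)\le T$, and Theorem 5.2 gives $R_T(\Sigma)=O(\lambda^2\sqrt{vT})$ when $s<\infty$. It remains to show that $R_T(\Sigma)=O(r\Psi)$ when $\Psi<T$.

Let $\tau$ attain $\Psi$. If $\tau\le r$, then $T\le r\Psi$ and we are done. Otherwise, run Algorithm 1 with $\tau'$. By (13), $\tau'\gamma(\tau')\le2T$, so $J=O(\lambda)$. Theorem 5.1 then bounds the regret by $5r\Psi+O(\lambda^3\Psi/r)=O(r\Psi)$.

**Lower bound.** Let $R$ be the worst-case regret of any policy. We show that $\Phi=O(rR)$. This is clear if $R\ge T/128$, or if the first alternative of Theorem 4.4 holds.

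Otherwise, that theorem gives $\tau\in[T]$ with $T/\tau\le16R$ and $\tau^2\gamma(\tau)=O(\lambda^3R)$. If $\tau\le r$, then $T\le16rR$. If $\tau>r$, then (13) gives $\Psi\le16rR+O(\lambda^3R/r)=O(rR)$. ∎

### C.4 Proof of Corollary 5.4

For a graph, $s=0$ under the condition in (a), and $s=\infty$ otherwise. That condition implies that every arm is observed, so the three classes are disjoint and exhaustive.

The coefficients of (4) are the edge indicators, so $\gamma(\tau)\le\gamma^*$. Adding the solutions for $S=[K]\setminus\{1\}$ and $S=[K]\setminus\{2\}$ gives $\gamma^*\le2\gamma(\tau)$.

(a) The upper bound is Theorem 5.2 with $s=0$. For the lower bound, let all losses be independent fair bits. Every policy has expected loss $T/2$, while the better of the first two arms has expected loss $T/2-\Omega(\sqrt T)$.

(b) For every $\tau$, we have $T/\tau+\tau^2\gamma^*\ge(\gamma^*)^{1/3}T^{2/3}$. When $\gamma^*\le T$, the choice $\tau=\lceil(T/\gamma^*)^{1/3}\rceil$ attains this bound up to a factor of $5$. Hence $\Phi=\Theta(\min\{T,(\gamma^*)^{1/3}T^{2/3}\})$, and Theorem 5.3 applies.

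(c) Here $v=\infty$ and $\gamma(\tau)=\infty$ for all $\tau$. Neither alternative of Theorem 4.4 can hold, so every policy has worst-case regret at least $T/128$. ∎
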